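\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,amsfonts,hyperref}
\allowdisplaybreaks

\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A Short Convergence Proof for the RC Circuits based\\
Distributed Conditional Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the distributed conditional gradient method of Yu and
A\c{c}\i kme\c{s}e. We prove its \(O(1/\sqrt{k})\) objective and consensus
bounds by comparing each step with a step towards the solution, which shrinks
the penalty enough to pay for its growing weight. The same five inequalities
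cover composite local constraints and approximate oracles, without smoothing
theory or any calculus of distance functions. We also correct three slips in
the original statement, and show by examples that it fails as printed.
\end{abstract}

\section{Introduction}
In distributed optimization, the nodes of a connected graph
\(\mathcal{G}=(\mathcal{V},\mathcal{E})\) exchange messages along its edges in
order to solve
\begin{equation}\label{opt: template}
\begin{array}{ll}
\underset{x_1,\ldots,x_{|\mathcal{V}|}}{\mbox{minimize}}
 & \sum_{i\in\mathcal{V}}f_i(x_i)\\
\mbox{subject to} & x_i=x_j,\enskip\forall\{ij\}\in\mathcal{E},\\
 & x_i\in X_i,\enskip\forall i\in\mathcal{V},
\end{array}
\end{equation}
where the convex function \(f_i\) and the convex set \(X_i\) are private to
node \(i\). Conditional gradient methods \cite{frank,jaggi} access \(X_i\) by
minimizing linear functions over it. The distributed versions in
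\cite{wai,liqu} need several communication rounds or several linear
minimizations per iteration. Yu and A\c{c}\i kme\c{s}e \cite{yu} need one of
each. They penalize disagreement quadratically with a growing weight, and their
main theorem bounds the objective and consensus errors by \(O(1/\sqrt{k})\).

We know of two proofs. The first, due to Yurtsever, Fercoq, Locatello and
Cevher \cite[Thms.~3.1 and 3.3]{yurtsever}, predates \cite{yu} and treats a
general method that contains this one. It writes the penalty as a
\emph{smoothed indicator function} through Fenchel conjugacy, and uses
inequalities for such functions from \cite{tfc}. The second, in \cite{yu},
works with the \emph{squared distance function}. It obtains the smoothness of
this function from a minimax theorem and conjugate duality, and then applies
the cocoercivity inequality for smooth convex functions.

Both proofs treat the growth of the weight as an error term, and need a
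strengthened convexity inequality to cancel it. Recent analyses of related
methods also estimate this term separately; see \cite[Lem.~3.2]{zhang} and
\cite[Lem.~3.2]{wang}. None of this is needed for the classical method with a
fixed objective, so we ask:

\emph{Can the growing penalty be analyzed with ordinary convexity, as briefly
as the classical method, and with no loss in the constants?}

We show that it can, by means of two observations.
\begin{enumerate}
\item Moving a fraction \(\alpha\) of the way to the solution multiplies a
quadratic penalty by \((1-\alpha)^2\). One factor is the usual contraction, and
the other absorbs the growth of the weight. If we compare the next iterate with
this point, no error term arises.
\item A projection also solves a linear minimization problem. If we keep it as
a second variable, the method for composite constraints becomes a conditional
gradient step in which that variable stays still. The penalty is then a
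quadratic form, and no distance function has to be differentiated.
\end{enumerate}

Our contribution is this proof; the rate and the potential function are those
of \cite{yurtsever,yu}. For a fixed objective, comparison with a contracted
point is due to Nesterov \cite{nesterov} and Doikov and Nesterov \cite{doikov};
see also \cite{richtarik}. Slack variables are classical, and appear in a
related method in \cite{zhang}. Rules that tie the growth of the weight to
\(1-\alpha\) are used in proximal penalty methods \cite{trandinh,lifang}. Our
last step, from the potential to the two errors, is the standard one
\cite{tfc,yurtsever,yu}.

Sections~\ref{sec: preliminaries} and \ref{sec: algorithm} recall the notation
and the algorithm. Sections~\ref{sec: convergence} and \ref{sec: composite}
state the results, Section~\ref{sec: examples} justifies our corrections, and
Section~\ref{sec: conclusion} concludes. The proofs are in the Appendix.

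\section{Preliminaries}\label{sec: preliminaries}
We write \(\langle\cdot,\cdot\rangle\) for the Euclidean inner product,
\(\norm{\cdot}_2\) for the Euclidean and spectral norms, and \((x,p)\) for the
vector obtained by stacking \(x\) and \(p\).

\subsection{Graph theory}
Orient the edges of \(\mathcal{G}\) arbitrarily. For
\(x=(x_1,\ldots,x_{|\mathcal{V}|})\) with \(x_i\in\mathbb{R}^n\), the block
incidence matrix \(E\) is defined by letting \(E^\top x\) stack the differences
\(x_i-x_j\) over the edges. The Laplacian is \(L=EE^\top\).

\subsection{Convex analysis}
We use three elementary facts. First, a differentiable convex function \(f\)
lies above its tangents:
\begin{equation}\label{eqn: convex}
f(x)+\langle\nabla f(x),x'-x\rangle\leq f(x').
\end{equation}
Second, call \(f\) \(\beta\)-smooth when \(\frac{\beta}{2}\norm{\cdot}_2^2-f\)
is convex. Applying \eqref{eqn: convex} to this difference gives
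\begin{equation}\label{eqn: smooth}
f(x')\leq f(x)+\langle\nabla f(x),x'-x\rangle
+\tfrac{\beta}{2}\norm{x'-x}_2^2.
\end{equation}
Third, let \(p=P_Y(x)\) be the point of a nonempty closed convex set \(Y\)
nearest to \(x\). Then
\begin{equation}\label{eqn: projection}
\langle p-x,p\rangle\leq\langle p-x,q\rangle,\enskip\forall q\in Y,
\end{equation}
because \(t\mapsto\norm{p+t(q-p)-x}_2^2\) is minimized over \([0,1]\) at
\(t=0\). Finally, for \(x\in X\), the normal cone \(N_X(x)\) consists of all
\(u\) with \(\langle u,x'-x\rangle\leq0\) for every \(x'\in X\).

\section{Algorithm}\label{sec: algorithm}
Put \(f(x)=\sum_i f_i(x_i)\) and \(X=\prod_i X_i\). Problem
\eqref{opt: template} asks to minimize \(f\) over \(X\) subject to
\(E^\top x=0\). Starting from any \(x^1\in X\), the method of \cite{yu} is
\begin{equation}\tag{RC}\label{alg: RC}
\begin{aligned}
y^k&\in\argmin_{y\in X}\,\langle\nabla f(x^k)+r^kLx^k,y\rangle,\\
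x^{k+1}&=x^k+\alpha^k(y^k-x^k).
\end{aligned}
\end{equation}
The weight \(r^k\) plays the role of the edge conductance in an RC circuit. As
in \cite{yu}, we fix \(r^0>0\) and take throughout
\begin{equation*}
\alpha^k=\tfrac{2}{k+1},\qquad r^k=r^0\sqrt{k+1}.
\end{equation*}
All iterates lie in \(X\), by convexity. The following inequality, valid for
\(k\geq1\), is what lets a factor \(1-\alpha^k\) absorb the growth of the
weight:
\begin{equation}\label{eqn: weight}
(1-\alpha^k)r^k=r^0\tfrac{k-1}{\sqrt{k+1}}\leq r^0\sqrt{k}=r^{k-1}.
\end{equation}

\section{Convergence}\label{sec: convergence}
The hypotheses are those of \cite[Thm.~1]{yu}.

\begin{assumption}\label{asp: basic}
The undirected graph \(\mathcal{G}\) is connected. Each
\(f_i:\mathbb{R}^n\to\mathbb{R}\) is differentiable, convex and
\(\beta\)-smooth, and hence so is \(f\). Each \(X_i\) is compact and convex,
and \(\norm{x-x'}_2^2\leq\delta\) for all \(x,x'\in X\).
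\end{assumption}

\begin{assumption}\label{asp: KKT}
Some \(x^\star\in X\) and \(u^\star\) satisfy \(E^\top x^\star=0\) and
\(-Eu^\star-\nabla f(x^\star)\in N_X(x^\star)\).
\end{assumption}

\begin{theorem}\label{thm: 1}
Under Assumptions~\ref{asp: basic} and \ref{asp: KKT}, let
\(\rho=\norm{u^\star}_2\), \(\lambda=\norm{L}_2\) and
\begin{equation}\label{eqn: constants}
\sigma^k=\frac{\beta}{\sqrt{k}}+\lambda r^0,\qquad
\tau^k=\frac{\rho}{r^0}+\sqrt{\frac{\sigma^k\delta}{r^0}}.
\end{equation}
For every \(k\geq2\), the iterates of \eqref{alg: RC} satisfy
\begin{align*}
|f(x^k)-f(x^\star)|&\leq\tfrac{2}{\sqrt{k}}\max\{\sigma^k\delta,\rho\tau^k\},\\
\norm{E^\top x^k}_2&\leq\tfrac{2}{\sqrt{k}}\tau^k.
\end{align*}
\end{theorem}

\begin{remark}\label{rem: printed}
The bounds printed in \cite{yu} are
\begin{equation}\label{eqn: printed}
\begin{aligned}
|f(x^k)-f(x^\star)|&\leq\tfrac{2}{\sqrt{k}}
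\max\{\sigma^k\delta^2,\rho^2+\rho\sqrt{\sigma^k\delta}\},\\
\norm{E^\top x^k}_2&\leq\tfrac{2}{\sqrt{k}}(\rho+\sqrt{\sigma^k\delta}).
\end{aligned}
\end{equation}
Theorem~\ref{thm: 1} implies them when \(r^0\geq1\), \(\delta\geq1\) and
\(k\geq2\). Section~\ref{sec: examples} shows that they become false if any one
of these conditions is omitted. Theorem~\ref{thm: 1} is exactly what the
argument of \cite{yu} yields: that argument starts at \(k=2\), derives
\(\sigma^k\delta\) rather than \(\sigma^k\delta^2\), and produces a factor
\(r^0\) that is missing from the statement of \cite[Lem.~1]{yu}. The corrected
form also agrees with \cite[Thm.~3.3]{yurtsever}, which has \(\sigma^1\) in
place of \(\sigma^k\). Our consensus bound does extend to \(k=1\), since
\(\norm{E^\top(x^1-x^\star)}_2\leq\sqrt{\lambda\delta}\leq\tau^1\).
\end{remark}

The linear minimization need not be exact. Call \(y^k\in X\)
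\emph{\(\epsilon^k\)-optimal} if its value exceeds the minimum by at most
\(\epsilon^k\).

\begin{corollary}\label{cor: 1}
Let \(\kappa\geq0\), and suppose that each \(y^k\) is only
\(\epsilon^k\)-optimal, where
\begin{equation}\label{eqn: accuracy}
\epsilon^k\leq\kappa\big(\tfrac{\beta}{\sqrt{k+1}}+\lambda r^0\big)
\tfrac{\delta}{\sqrt{k+1}}.
\end{equation}
Then Theorem~\ref{thm: 1} remains true after \(\sigma^k\) is multiplied by
\(1+\kappa\), also inside \(\tau^k\).
\end{corollary}

\section{Composite Local Constraints}\label{sec: composite}
Now let node \(i\) have a second constraint \(x_i\in Y_i\), accessed by
projection, and put \(Y=\prod_iY_i\). For this problem, \cite{yu} uses
\begin{equation}\tag{RC-co}\label{alg: RC-co}
\begin{aligned}
p^k&=P_Y(x^k),\\
g^k&=\nabla f(x^k)+r^k(Lx^k+x^k-p^k),\\
y^k&\in\argmin_{y\in X}\,\langle g^k,y\rangle,\\
x^{k+1}&=x^k+\alpha^k(y^k-x^k).
\end{aligned}
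\end{equation}
The sets \(Y_i\) are assumed compact in \cite[Thm.~2]{yu}. Here they may be
unbounded.

\begin{assumption}\label{asp: KKT composite}
Each \(Y_i\) is closed and convex. Some \(x^\star\in X\cap Y\), \(u^\star\) and
\(v^\star\in N_Y(x^\star)\) satisfy \(E^\top x^\star=0\) and
\begin{equation}\label{eqn: KKT}
-Eu^\star-\nabla f(x^\star)-v^\star\in N_X(x^\star).
\end{equation}
\end{assumption}

\begin{theorem}\label{thm: 2}
Under Assumptions~\ref{asp: basic} and \ref{asp: KKT composite}, define
\(\sigma^k,\tau^k\) by \eqref{eqn: constants} with
\(\rho=\norm{(u^\star,v^\star)}_2\) and \(\lambda=\norm{L}_2+1\). For every
\(k\geq2\), the iterates of \eqref{alg: RC-co} satisfy
\begin{align*}
|f(x^k)-f(x^\star)|&\leq\tfrac{2}{\sqrt{k}}\max\{\sigma^k\delta,\rho\tau^k\},\\
\norm{(E^\top x^k,\,x^k-P_Y(x^k))}_2&\leq\tfrac{2}{\sqrt{k}}\tau^k.
\end{align*}
\end{theorem}

\begin{remark}
The same three corrections relate Theorem~\ref{thm: 2} to \cite[Thm.~2]{yu}.
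The second bound again extends to \(k=1\), because
\(\norm{x^1-p^1}_2\leq\norm{x^1-x^\star}_2\).
\end{remark}

\begin{corollary}\label{cor: 2}
Suppose that each \(y^k\) in \eqref{alg: RC-co} is only \(\epsilon^k\)-optimal,
and that \eqref{eqn: accuracy} holds with \(\lambda=\norm{L}_2+1\). Then
Theorem~\ref{thm: 2} remains true after \(\sigma^k\) is multiplied by
\(1+\kappa\), also inside \(\tau^k\).
\end{corollary}

\section{Numerical Examples}\label{sec: examples}
Three examples, each computable by hand, show why \eqref{eqn: printed} has to
be corrected. They play no role in the proofs. Take two nodes joined by an
edge, \(n=1\) and \(X_1=X_2=[-a,a]\). Then \(E=(1,-1)\), \(\norm{L}_2=2\) and
\(\delta=8a^2\).

\emph{Small \(r^0\).} Let \(a=\frac12\), \(r^0=0.01\) and \(f(x)=x_2-x_1\),
with \(\beta=0\), \(x^\star=0\) and \(u^\star=1\). For \(k\leq15\), the vector
\(\nabla f(x^k)+r^kLx^k=(r^k(x_1^k-x_2^k)-1)E\) is a negative multiple of
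\(E\), so \(x^{k+1}=y^k=(\frac12,-\frac12)\). At \(k=16\) both errors equal
\(1\), while both bounds in \eqref{eqn: printed} equal \(0.6\).

\emph{Small \(\delta\).} Let \(a=0.01\), \(r^0=1\) and
\(f(x)=\frac12\norm{x}_2^2\), with \(\beta=1\), \(x^\star=0\) and
\(u^\star=0\). One step takes \((a,a)\) to \((-a,-a)\). At \(k=2\) the
objective error is \(10^{-4}\), while its bound in \eqref{eqn: printed} is
below \(3\cdot10^{-6}\).

\emph{The first iterate.} Let \(a=\frac12\), \(r^0=1\) and
\(f(x)=10(x_1+x_2)\), with \(\beta=0\), \(x^\star=(-a,-a)\) and \(u^\star=0\).
At \(x^1=(a,a)\) the objective error is \(20\), while its bound in
\eqref{eqn: printed} is \(16\).

\section{Conclusion}\label{sec: conclusion}
The convergence results of \cite{yu}, once their statements are corrected,
follow from the elementary inequalities
\eqref{eqn: convex}--\eqref{eqn: projection}. Compared with the classical
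conditional gradient recursion, the growing weight costs one extra line and the
composite constraints cost another. We have not tried to improve the rate or
the constants.

\section*{APPENDIX}
We treat \eqref{alg: RC-co} first, and obtain the results for \eqref{alg: RC}
by deleting a variable. For pairs \(z=(x,p)\) and \(k\geq0\), define
\begin{align*}
Az&=(E^\top x,\,x-p),\\
F^k(z)&=f(x)-f(x^\star)+\tfrac{r^k}{2}\norm{Az}_2^2.
\end{align*}
Since \(A\) is linear, \(F^k\) is convex. For fixed \(p\) it is
\((\beta+\lambda r^k)\)-smooth in \(x\), because its last term has Hessian
\(r^k(L+I)\) in \(x\). Put \(z^k=(x^k,p^k)\) and
\(z^\star=(x^\star,x^\star)\), so that \(z^\star\in X\times Y\) and
\(Az^\star=0\). Let
\[
V^k=F^{k-1}(z^k),\qquad\Delta^k=\tfrac12(\beta+\lambda r^k)\delta.
\]

\begin{lemma}\label{lem: 1}
In the setting of Theorem~\ref{thm: 2}, \(V^k\leq2\sigma^k\delta/\sqrt{k}\) for
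all \(k\geq2\).
\end{lemma}

\begin{proof}
Fix \(k\geq1\), and write \(F,\alpha,\Delta\) for \(F^k,\alpha^k,\Delta^k\). We
have \(\nabla F(z^k)=(g^k,\,r^k(p^k-x^k))\). By the choice of \(y^k\) and by
\eqref{eqn: projection}, the pair \(s=(y^k,p^k)\) minimizes
\(\langle\nabla F(z^k),\cdot\rangle\) over \(X\times Y\). Also,
\((x^{k+1},p^k)=z^k+\alpha(s-z^k)\). Therefore
\begin{subequations}\label{eqn: chain}
\begin{align}
V^{k+1}&\leq F(x^{k+1},p^k)\label{step: a}\\
&\leq F(z^k)+\alpha\langle\nabla F(z^k),s-z^k\rangle+\alpha^2\Delta
\label{step: b}\\
&\leq F(z^k)+\alpha\langle\nabla F(z^k),z^\star-z^k\rangle+\alpha^2\Delta
\label{step: c}\\
&\leq F\big((1-\alpha)z^k+\alpha z^\star\big)+\alpha^2\Delta\label{step: d}\\
&\leq(1-\alpha)V^k+\alpha^2\Delta.\label{step: e}
\end{align}
\end{subequations}
Step \eqref{step: a} holds because \(p^{k+1}\) is at least as near to
\(x^{k+1}\) as \(p^k\) is. Step \eqref{step: b} is \eqref{eqn: smooth} in the
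variable \(x\), step \eqref{step: c} is the minimality of \(s\), and step
\eqref{step: d} is \eqref{eqn: convex}. For \eqref{step: e}, look at the two
parts of \(F\) at the point \((1-\alpha)z^k+\alpha z^\star\). The objective gap
is at most \((1-\alpha)(f(x^k)-f(x^\star))\), by convexity. By \(Az^\star=0\)
and \eqref{eqn: weight}, the penalty is
\[
(1-\alpha)^2\tfrac{r^k}{2}\norm{Az^k}_2^2
\leq(1-\alpha)\tfrac{r^{k-1}}{2}\norm{Az^k}_2^2.
\]

Multiplying \eqref{eqn: chain} by \(k(k+1)\) gives
\[
k(k+1)V^{k+1}\leq(k-1)kV^k+4\Delta^k.
\]
This telescopes from \(k=1\), and \(\Delta^k\) is nondecreasing. Hence
\(V^{k+1}\leq4\Delta^k/(k+1)=2\sigma^{k+1}\delta/\sqrt{k+1}\).
\end{proof}

\emph{Proof of Theorem~\ref{thm: 2}.}
Let \(\omega=\norm{Az^k}_2\) and \(r=r^{k-1}=r^0\sqrt{k}\). Then
\begin{align*}
f(x^k)-f(x^\star)&\geq-\langle Eu^\star+v^\star,x^k-x^\star\rangle\\
&\geq-\langle(u^\star,v^\star),Az^k\rangle\geq-\rho\omega.
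\end{align*}
The first step uses \eqref{eqn: convex} and \eqref{eqn: KKT}. The second uses
\(E^\top x^\star=0\) and \(\langle v^\star,p^k-x^\star\rangle\leq0\), and the
third is Cauchy--Schwarz. Thus \(\frac{r}{2}\omega^2-\rho\omega\leq V^k\), and
Lemma~\ref{lem: 1} gives
\[
(r\omega-\rho)^2\leq\rho^2+2rV^k\leq\rho^2+4r^0\sigma^k\delta.
\]
It follows that \(r\omega\leq2\rho+2\sqrt{r^0\sigma^k\delta}=2r^0\tau^k\),
which is the second bound. The first now follows from
\(-\rho\omega\leq f(x^k)-f(x^\star)\leq V^k\).\qed

\emph{Proof of Corollary~\ref{cor: 2}.}
Condition \eqref{eqn: accuracy} reads
\(\epsilon^k\leq\kappa\alpha^k\Delta^k\). The optimality of \(y^k\) enters only
in \eqref{step: c}, which now loses at most
\(\alpha\epsilon^k\leq\kappa\alpha^2\Delta\). From that line on, \(\Delta^k\)
and hence \(\sigma^k\) are multiplied by \(1+\kappa\).\qed

\emph{Proof of Theorem~\ref{thm: 1} and Corollary~\ref{cor: 1}.}
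Delete \(p\), \(Y\), \(v^\star\) and the second block of \(A\). Then \(z=x\),
\(s=y^k\), \(A=E^\top\) and \(\lambda=\norm{L}_2\), and \(\nabla F^k(x^k)\) is
the vector used in \eqref{alg: RC}. Step \eqref{step: a} becomes an equality,
and every other step above is unchanged.\qed

\begin{thebibliography}{99}
\bibitem{frank} M.~Frank and P.~Wolfe, ``An algorithm for quadratic
programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, pp.~95--110, 1956.

\bibitem{jaggi} M.~Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse
convex optimization,'' in \emph{Proc. ICML}, 2013.

\bibitem{wai} H.-T. Wai, J.~Lafond, A.~Scaglione, and E.~Moulines,
``Decentralized Frank--Wolfe algorithm for convex and non-convex problems,''
arXiv:1612.01216, 2016.

\bibitem{liqu} Y.~Li, C.~Qu, and H.~Xu, ``Communication-efficient
projection-free algorithm for distributed optimization,'' arXiv:1805.07841,
2018.

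\bibitem{yu} Y.~Yu and B.~A\c{c}\i kme\c{s}e, ``RC circuits based distributed
conditional gradient method,'' arXiv:2003.06949, 2020.

\bibitem{yurtsever} A.~Yurtsever, O.~Fercoq, F.~Locatello, and V.~Cevher, ``A
conditional gradient framework for composite convex minimization with
applications to semidefinite programming,'' in \emph{Proc. ICML}, 2018,
arXiv:1804.08544.

\bibitem{tfc} Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher, ``A smooth primal-dual
optimization framework for nonsmooth composite convex minimization,''
\emph{SIAM J. Optim.}, vol.~28, no.~1, 2018.

\bibitem{zhang} H.~Zhang, L.~Zeng, and T.~K. Pong, ``A single-loop
proximal-conditional-gradient penalty method,'' arXiv:2409.14957, 2024.

\bibitem{wang} X.~Wang, T.~K. Pong, and Z.~Woodstock, ``A
conditional-gradient-based single-loop augmented Lagrangian method for
inequality constrained optimization,'' arXiv:2605.22539, 2026.

\bibitem{nesterov} Y.~Nesterov, ``Complexity bounds for primal-dual methods
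minimizing the model of objective function,'' \emph{Math. Program.}, vol.~171,
2018.

\bibitem{doikov} N.~Doikov and Y.~Nesterov, ``Affine-invariant
contracting-point methods for convex optimization,'' arXiv:2009.08894, 2020.

\bibitem{richtarik} P.~Richt\'arik and Z.~Tovmasyan, ``Frank--Wolfe is
approximate broximal gradient descent,'' arXiv:2611.02942, 2026.

\bibitem{trandinh} Q.~Tran-Dinh, ``Proximal alternating penalty algorithms for
constrained convex optimization,'' arXiv:1711.01367, 2017.

\bibitem{lifang} H.~Li, C.~Fang, and Z.~Lin, ``Convergence rates analysis of
the quadratic penalty method and its applications to decentralized distributed
optimization,'' arXiv:1711.10802, 2017.
\end{thebibliography}

\end{document}
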